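# The Warm-up Cost of PopArt and a Third Regime for Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

PopArt (Jang, Zhang and Jun, 2022) estimates an $s$-sparse vector in $\mathbb R^d$ at a rate governed by a design constant $H_*$ of the action set, after a warm-up of at least $s^2H_*^2$ samples. We determine how far this guarantee and the resulting regret bounds can be improved. Up to logarithmic factors, the optimal worst-case warm-up is
$$\min\{s^2H_*^2,\ H_*\sqrt{sd},\ d\}.$$
A nonadaptive polynomial-time estimator attains it, no adaptive method does better, and Lasso can miss it by a polynomial factor under every design. From this we obtain the minimax regret of sparse linear bandits in terms of $H_*$ for all horizons and noise levels. The middle scale also changes the leading term of the regret. With polynomially many arms and a sparse optimal arm, a regime with minimax regret $(sdH_*^2)^{1/5}n^{3/5}$ lies between the data-poor $n^{2/3}$ regime and the data-rich $\sqrt n$ regime.

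## 1 Introduction

In a sparse linear bandit, the mean reward of an arm depends linearly on $s$ unknown features out of $d$. On a general action set, the regret over $n$ rounds is of order $\sqrt{sdn}$ [3, 4], which is vacuous when data are scarce. Hao et al. [2] showed that an action set with a good exploration distribution allows regret $n^{2/3}$ with only logarithmic dependence on $d$.

Jang et al. [1] measured the quality of exploration by $H_*^2$, the smallest achievable maximum diagonal entry of the inverse covariance. With noise level $\sigma$, their estimator Warm-PopArt has $\ell_1$ error $\tilde O(s\sigma H_*/\sqrt m)$ from $m$ samples and leads to regret $\tilde O((s\sigma H_*n)^{2/3})$. They proved a matching regret lower bound for $\sigma=1$.

Two questions remain. The error bound requires $m\gtrsim s^2H_*^2(1+\sigma^{-2})$, whereas compressed sensing suggests a requirement linear in $s$. Is the quadratic warm-up necessary? Also, the lower bound uses exponentially many arms. Is the rate still optimal on action sets small enough to enumerate?

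Both answers involve the same new scale. For action sets with $H_*\le H$, define
$$D:=H\sqrt{sd},\qquad W:=\min\{s^2H^2,\ D,\ d\}.$$
We have $W=D$ exactly when $sH^2\le d\le s^3H^2$.

| Source | Bound | Setting |
|---|---|---|
| *Samples for $\ell_1$ error $\epsilon$* | | |
| Jang et al. [1] | $\tilde O(s^2\sigma^2H^2/\epsilon^2+s^2H^2(1+\sigma^{-2}))$ | $\sigma>0$ |
| Theorems 1, 4 | $\tilde\Theta(s^2\sigma^2H^2/\epsilon^2+W)$ | $\sigma\ge0$, $\epsilon<1/2$ |
| *Regret* | | |
| Jang et al. [1] | $\tilde\Theta((sHn)^{2/3})$ | $\sigma=1$, data-poor |
| Theorems 2, 5 | $\tilde\Theta(W+\min\{(s\sigma Hn)^{2/3},\sigma\sqrt{sdn}\})$ | all $n,\sigma$ |
| *Regret with $\mathrm{poly}(d)$ arms* | | |
| [1] and [4, Ch. 22] | $\tilde O(\min\{(sHn)^{2/3},\sqrt{dn}\})$ | $\sigma=1$ |
| Corollary 1 | $\tilde\Theta(\min\{(sHn)^{2/3},D^{2/5}n^{3/5},\sqrt{dn}\})$ | $\sigma=1$, sparse optimal arm |

*Table 1: Worst-case bounds over action sets with $H_*\le H$. Regret bounds are capped at $n$.*

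**First** (Section 3), we give an estimator that keeps PopArt's leading term and has warm-up $\tilde O(W)$. For $d\asymp s^2$ and constant $H$, this is $\tilde O(s^{3/2})$, while Lasso can need $\Omega(s^2)$ samples. **Second** (Section 4), we improve the regret upper bounds at low noise and with few arms. **Third** (Section 5), we show that these bounds are tight, using one family of action sets built from Hadamard matrices. Appendix A discusses related work and the origin of the tools we use.

## 2 Problem Definition and Preliminaries

**Designs.** For a distribution $\mu$ on a finite set $\mathcal A\subset[-1,1]^d$, let $Q(\mu)=\mathbb E_{a\sim\mu}[aa^\top]$. Following [1], let
$$H_*^2(\mathcal A)=\min_\mu\max_{i\in[d]}(Q(\mu)^{-1})_{ii}.$$

**Assumption 1.** We have $s\ge2$, $d\ge8s$, $H\ge3$ and $H_*(\mathcal A)\le H$. The parameter $\theta^*$ is $s$-sparse and $\max_{a\in\mathcal A}|\langle a,\theta^*\rangle|\le1$.

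This assumption holds throughout. The letter $\mu$ denotes a design whose covariance $Q=Q(\mu)$ satisfies $\max_i(Q^{-1})_{ii}\le H^2$. Finding one is a convex problem.

**Estimation and regret.** Pulling $A_t\in\mathcal A$ returns $Y_t=\langle A_t,\theta^*\rangle+\eta_t$, where the $\eta_t$ are i.i.d., centered and $\sigma$-subgaussian. The learner knows $\mathcal A$, $s$, $\sigma$ and the horizon $n$. In estimation, it seeks $\hat\theta$ with $\|\hat\theta-\theta^*\|_1\le\epsilon$. In the bandit problem, it minimizes
$$\mathrm{Reg}(n)=n\max_{a\in\mathcal A}\langle a,\theta^*\rangle-\mathbb E\sum_{t=1}^n\langle A_t,\theta^*\rangle .$$

**Notation.** The map $\mathrm{top}_s$ keeps the $s$ entries of largest magnitude, breaking ties by index, and zeroes the rest. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The symbols $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $n,d,H,1/\epsilon$. The constant $C_0$ is that of the median-of-means bound (Fact 1 in Appendix B).

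## 3 Optimal Warm-up for Sparse Linear Regression

PopArt aggregates the unbiased estimates $\theta_0+Q^{-1}X(Y-\langle X,\theta_0\rangle)$, where $X\sim\mu$ and $\theta_0$ is a pilot estimate. Its analysis charges the worst-case prediction error of the pilot to every coordinate. We instead charge an average prediction error to the sum of the coordinate variances. This requires a change of design. Let
$$w(a)=\frac12\Big(1+\frac{\|Q^{-1}a\|_2^2}{\operatorname{tr}Q^{-1}}\Big),\qquad \nu(a)=w(a)\mu(a),\qquad z(a)=\frac{Q^{-1}a}{w(a)}.$$

**Lemma 1.** The measure $\nu$ is a probability distribution. For $X\sim\nu$ and every $i$,
$$\mathbb E[z(X)X^\top]=I,\qquad \mathbb E[z_i(X)^2]\le2H^2,\qquad \|z(X)\|_2\le H\sqrt d .$$

*Proof.* We have $\mathbb E_\mu\|Q^{-1}a\|_2^2=\operatorname{tr}Q^{-1}\le dH^2$, so $\mathbb E_\mu w=1$. In the first identity the weights cancel. The two inequalities follow from $w\ge1/2$ and $w\ge\|Q^{-1}a\|_2/\sqrt{\operatorname{tr}Q^{-1}}$. ∎

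**Re-PopArt (REweighted and REstarted PopArt).** The estimator repeatedly calls Algorithm 1, which halves a bound on the $\ell_1$ error. The pilot is trained by exponentiated gradient [8] on a loss that ignores errors of the size of the noise. Such errors only change PopArt's variance by a constant factor, and ignoring them lets the pilot converge at the noiseless rate.

> **Algorithm 1:** $\mathrm{Halve}(c,B,\delta)$
>
> **Input:** a center $c$ with $\|\theta^*-c\|_1\le B$, and a failure rate $\delta$.
>
> 1. Set $L=\log(2d/\delta)$, $m_1=\lceil WL\rceil$, $q=\lceil2\log(2m_1/\delta)\rceil$ and $m_2=\lceil(54C_0)^2L(W+s^2\sigma^2H^2/B^2)\rceil$. Let $p_1$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$.
> 2. For $t=1,\dots,m_1$:
>    - Set $\theta_t=c+B\sum_xp_t(x)x$.
>    - Draw $X_t\sim\nu$, pull it $q$ times, and let $\bar Y_t$ be the average reward.
>    - Set $\rho_t=\langle X_t,\theta_t\rangle-\bar Y_t$ and $\gamma_t=\operatorname{sign}(\rho_t)(|\rho_t|-\sigma)_+$.
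>    - Update $p_{t+1}(x)\propto p_t(x)\exp(-\gamma_t\langle X_t,x\rangle/B)$.
> 3. Let $\theta_0=\frac1{m_1}\sum_{t=1}^{m_1}\theta_t$.
> 4. Collect $m_2$ fresh pairs $(X,Y)$ with $X\sim\nu$. Let $\theta'$ be the coordinatewise median of means, at level $\delta/(2d)$, of the vectors $\theta_0+z(X)(Y-\langle X,\theta_0\rangle)$.
> 5. Return $\mathrm{top}_s(\theta')$.

Let $J=\max\{1,\lceil\log_2(sH/\epsilon)\rceil\}$. If $W<d$, Re-PopArt starts from $c=0$, sets $c\leftarrow\mathrm{Halve}(c,2^j\epsilon,\delta/(6j^2))$ for $j=J,\dots,1$, and returns $c$. If $W=d$, it applies $\mathrm{top}_s$ to least squares on a rounded version of $\mu$ (Appendix C.2). In both cases the arms do not depend on the observations, and the running time given $\mu$ is polynomial.

**Theorem 1.** For $\epsilon>0$ and $\delta\in(0,1)$, Re-PopArt satisfies $\|\hat\theta-\theta^*\|_1\le\epsilon$ with probability at least $1-\delta$. Its number of pulls is at most a constant times
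$$\frac{s^2\sigma^2H^2}{\epsilon^2}\log\frac d\delta+WJ\log^2\frac{dJ}\delta .$$

The proof uses the following guarantee for the pilot. Proofs that do not follow their statements are in the appendix.

**Lemma 2.** Let $\mathcal E(\theta)=\mathbb E_{X\sim\nu}(|\langle X,\theta-\theta^*\rangle|-2\sigma)_+^2$. In Algorithm 1, $\mathcal E(\theta_0)\le8B^2/W$ with probability at least $1-2\delta$.

*Proof of Theorem 1 for $W<d$.* We first show that Algorithm 1 has error at most $B/2$ with probability at least $1-3\delta$. Condition on a pilot satisfying Lemma 2, and let $f=\langle X,\theta^*-\theta_0\rangle$. By Lemma 1, the vectors in step 4 have mean $\theta^*$, and their $i$-th coordinate has variance at most $V_i=\mathbb E[z_i^2(f^2+\sigma^2)]$. We claim that
$$\sum_{i\in S}\sqrt{V_i}\le5s\sigma H+4B\sqrt W\qquad\text{whenever }|S|\le s.\tag{1}$$

If $W=s^2H^2$, this follows from $|f|\le2B$, which gives $V_i\le2H^2(4B^2+\sigma^2)$.

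If $W=D$, use $f^2\le8\sigma^2+2(|f|-2\sigma)_+^2$. Then $V_i\le18\sigma^2H^2+U_i$, where $U_i=2\mathbb E[z_i^2(|f|-2\sigma)_+^2]$. The pointwise bound on $\|z\|_2$ gives
$$\sum_{i=1}^dU_i\le2dH^2\mathcal E(\theta_0)\le16dH^2B^2/W .$$
By Cauchy–Schwarz, $\sum_{i\in S}\sqrt{U_i}\le4BD/\sqrt W=4B\sqrt W$. This proves (1).

By Fact 1 and a union bound, with probability at least $1-\delta$ we have $|\theta_i'-\theta_i^*|\le C_0\sqrt{V_iL/m_2}$ for all $i$. The thresholding inequality (Fact 2) and (1) then give
$$\|\mathrm{top}_s(\theta')-\theta^*\|_1\le3C_0\sqrt{L/m_2}\,\big(5s\sigma H+4B\sqrt W\big)\le B/2 .$$

The first call has valid input. Indeed, $|\theta_i^*|^2\le(Q^{-1})_{ii}\,\theta^{*\top}Q\theta^*\le H^2$, so $\|\theta^*\|_1\le sH\le2^J\epsilon$. By induction the final error is at most $\epsilon$, except with probability at most $\sum_j\delta/(2j^2)<\delta$.

With $L_j=\log(12dj^2/\delta)$, call $j$ uses $O(WL_j^2+4^{-j}L_js^2\sigma^2H^2/\epsilon^2)$ pulls. Summing over $j$ finishes the proof. ∎

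Without noise, one set of about $W$ arms identifies all sparse parameters exactly.

**Proposition 1.** The set $\mathcal A$ contains $O(W\log^3d)$ arms whose inner products with an $s$-sparse vector determine that vector among all $s$-sparse vectors.

Lasso cannot replace Re-PopArt, even with a design chosen in hindsight.

**Proposition 2.** Let $s$ and $p$ be powers of two and $d=s+p-1$. There is an instance with $\sigma=0$ and $\|\theta^*\|_1=1$ with the following property. After any $m\le\min\{p/2,\ s^2H^2/32\}$ pulls, every solution of basis pursuit, or of Lasso with any positive penalty, has $\ell_1$ error at least $1/2$.

## 4 Improved Sparse Linear Bandits

**Regret at every noise level.** Running Re-PopArt and then committing improves the data-poor bound. Running it before an elimination algorithm also reduces the usual additive cost $d$ of the data-rich bound to $W$.

**Theorem 2.** For every $n\ge1$ and $\sigma\ge0$, there is an algorithm with
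$$\mathrm{Reg}(n)=\tilde O\Big(\min\Big\{n,\ W+\min\big\{(s\sigma Hn)^{2/3},\ \sigma\sqrt{sdn}\big\}\Big\}\Big).$$

**Improved upper bound with few arms.** The next result uses the sparse optimal action condition of [5, 6]. The hard instance of [1] also satisfies it, up to a constant factor in the sparsity.

**Assumption 2.** Some optimal arm is $s$-sparse.

Algorithm 2 is phased elimination in which a decreasing fraction of the pulls follows $\mu$. The design on the surviving arms is chosen to complement $\mu$.

> **Algorithm 2:** Phased elimination with background exploration
>
> Let $\mathcal A_1=\{a\in\mathcal A:\|a\|_2^2\le s\}$ and $\Lambda=\log(2|\mathcal A|n^2)$. For $\ell=1,2,\dots$, until $n$ pulls are made:
>
> 1. Set $\epsilon_\ell=2^{-\ell}$, $g_\ell=\min\{2d,D/\sqrt{\epsilon_\ell}\}$ and $m_\ell=\lceil2C_0^2g_\ell\Lambda/\epsilon_\ell^2\rceil$.
> 2. Choose a distribution $\pi$ on $\mathcal A_\ell$ maximizing $\log\det V$, where $V=(1-\epsilon_\ell)Q(\pi)+\epsilon_\ell Q$.
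> 3. Collect $m_\ell$ pairs $(X,Y)$ with $X\sim(1-\epsilon_\ell)\pi+\epsilon_\ell\mu$.
> 4. Estimate the reward of each $a\in\mathcal A_\ell$ by the median of means of $a^\top V^{-1}XY$ at level $e^{-\Lambda}$.
> 5. Let $\mathcal A_{\ell+1}$ consist of the arms whose estimate is within $2\epsilon_\ell$ of the largest.

**Theorem 3.** Under Assumption 2 and $\sigma\le1$, Algorithm 2 satisfies
$$\mathrm{Reg}(n)\lesssim\min\big\{(D\Lambda)^{2/5}n^{3/5},\ \sqrt{d\Lambda n}\big\}.$$

*Proof.* Fix a phase. Let $P=Q(\pi)$, and let $x_1,\dots,x_d$ be the eigenvalues of $Q^{-1/2}PQ^{-1/2}$. First-order optimality of $\pi$ gives, for every $a\in\mathcal A_\ell$,
$$a^\top V^{-1}a\le\operatorname{tr}(V^{-1}P)=\sum_i\frac{x_i}{(1-\epsilon_\ell)x_i+\epsilon_\ell}\le\sum_i\min\Big\{2,\sqrt{x_i/\epsilon_\ell}\Big\}.$$
The numbers $\sqrt{x_i}$ are the singular values of $P^{1/2}Q^{-1/2}$. Their sum is therefore at most $\sqrt{\operatorname{tr}P\cdot\operatorname{tr}Q^{-1}}\le D$, and so $a^\top V^{-1}a\le g_\ell$.

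The variable $a^\top V^{-1}XY$ has mean $\langle a,\theta^*\rangle$ and variance at most $2g_\ell$. By Fact 1, all estimates in all phases are $\epsilon_\ell$-accurate with probability at least $1-1/n$.

If the phases before $\ell$ were accurate, then $\mathcal A_\ell$ contains an optimal arm and all its arms have gap at most $8\epsilon_\ell$. A round of phase $\ell$ then costs at most $10\epsilon_\ell$ in expectation. Hence, for every $\epsilon>0$,
$$\mathrm{Reg}(n)\le2+10n\epsilon+\sum_{\ell:\,\epsilon_\ell>\epsilon}10\epsilon_\ell m_\ell\lesssim1+n\epsilon+\Lambda\min\{d\epsilon^{-1},D\epsilon^{-3/2}\}.$$
Optimizing over $\epsilon$ proves the claim. ∎

## 5 Matching lower bounds

The lower bounds use Gaussian noise and hold for adaptive randomized learners. All hard parameters also satisfy $\|\theta^*\|_1\le1$.

**Theorem 4.** Let $0<\epsilon<1/2$. Suppose that on every instance satisfying Assumption 1, a learner makes $m$ pulls and has $\ell_1$ error at most $\epsilon$ with probability at least $3/4$. Then
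$$m\gtrsim\frac{s^2\sigma^2H^2}{\epsilon^2}\log\frac ds+W .$$

**Theorem 5.** Let $n\ge1$ and $\sigma\ge0$.

(a) There is an action set with at most $3d$ arms on which every algorithm has worst-case regret $\gtrsim\min\{n,W\}$.

(b) For every $k\in[s]$, there is an action set with at most $5d^k$ arms on which every algorithm has worst-case regret
$$\gtrsim\min\Big\{n,\ (s\sigma Hn)^{2/3},\ (k\sigma^2D)^{2/5}n^{3/5},\ \sigma\sqrt{kdn}\Big\},$$
even over parameters satisfying Assumption 2.

For $k=s$, the third term in (b) is a weighted geometric mean of the second and fourth, so it can be dropped. Together with (a), this shows that Theorem 2 is tight. For general $k$, Theorems 2, 3 and 5 give the following.

**Corollary 1.** Let $\sigma=1$ and $k\in[s]$. Under Assumption 2, the minimax regret over action sets with at most $5d^k$ arms is
$$\tilde\Theta\Big(n\cdot\min\Big\{1,\ \Big(\frac{s^2H^2}n\Big)^{1/3},\ \Big(\frac{kD}n\Big)^{2/5},\ \Big(\frac{kd}n\Big)^{1/2}\Big\}\Big).$$

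For constant $k$, each of the three terms of $W$ thus has its own regret exponent. Up to constants, the $n^{3/5}$ regime is
$$\max\Big\{D,\ \frac{d^3}{s^7H^4}\Big\}\le n\le\frac{d^3}{s^2H^4}.$$
When $d\le s^3H^2$, there is no $n^{2/3}$ regime at all.

We outline the two ideas behind the proofs, which are in Appendix E.

**Overlapping orthogonal directions.** A block of $b$ coordinates supports $b$ orthogonal sign vectors. We select $r$ of them in each block, which gives $M\asymp rd/b$ sparse directions. Their span has weight only $r/b$ on each coordinate, so it can be poorly explored while $H_*$ stays small. If each direction is seen by just one arm, then $H_*^2\lesssim1+M^2/(bd)$. For $b\asymp s$, this allows a search among $M\asymp D$ directions.

**Trading the number of directions against their visibility.** For Theorem 5(b), we add costly arms that test many directions at once. Increasing $r$ makes a direct search slower, but it forces these arms to be more informative in order to keep $H_*\le H$. The two strategies cost about $\sqrt{rn}$ and $r^{-1/3}n^{2/3}$, and balancing them gives $n^{3/5}$.

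## 6 Conclusion

We have determined, up to logarithmic factors, the worst-case sample complexity and regret that a bound on $H_*$ guarantees. PopArt's leading estimation term is optimal, and its warm-up can be reduced to $W$ and no further. With polynomially many arms and a sparse optimal arm, its regret can be improved even at constant noise.

Our results are worst-case over action sets, and a particular action set may be easier. We do not know the analogue of Corollary 1 without Assumption 2. The $\sigma\sqrt{sdn}$ branch of Theorem 2 uses best subset selection and is not computationally efficient.

# Appendix

## A Related work

**Sparse linear bandits.** The closest work is [1], whose design constant and one-sample estimator we use. Information directed sampling attains the minimum of the data-poor and data-rich rates under Assumption 2, with the smallest eigenvalue of the design as the geometric constant [5, 6]. These bounds have no intermediate regime. Dai et al. [7] obtain noise-dependent regret when the action set is the unit sphere.

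**Sparse linear regression.** Recovery guarantees for anisotropic measurements depend on restricted eigenvalues or condition numbers [9, 10]. These can be far worse than $H_*$ suggests, since the best inverse smallest eigenvalue can be of order $dH_*^2$ [1, Proposition 2]. Lasso is known to suffer from sparse approximate dependencies, and Kelner et al. [11] repair this when there are few outlying eigenvalues. Proposition 2 is an instance of this failure with bounded $H_*$ that holds for every design. Chen et al. [12] prove a quadratic sample lower bound for a different problem, $\ell_\infty$ recovery in a for-all model.

**Techniques.** Restarting in shrinking $\ell_1$ balls appears in [13], and sampling by $\|Q^{-1}a\|_2^2$ appears for dense least squares in [14]. Proposition 1 uses Maurey's empirical method, as in [15]. Algorithm 2 combines phased elimination [4, Ch. 22] with the robust estimates of [16]. Designs that weigh information against regret are studied in [17]. Theorem 5(b) borrows the penalty coordinate of [2] and the product construction of [4, §24.3].

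## B Standard tools

**Fact 1 (median of means [18, Theorem 2]).** There is an absolute constant $C_0\ge1$ with the following property. Let $\delta\le1/2$, and take $m\ge C_0\log(1/\delta)$ i.i.d. samples of variance at most $V$. Their median of means at level $\delta$, which uses $\lceil8\log(1/\delta)\rceil$ groups, is within $C_0\sqrt{V\log(1/\delta)/m}$ of the mean with probability at least $1-\delta$.

**Fact 2 (thresholding).** If $\theta^*$ is $s$-sparse and $e=\theta'-\theta^*$, then $\|\mathrm{top}_s(\theta')-\theta^*\|_1\le3\max_{|S|\le s}\|e_S\|_1$.

*Proof.* Let $T$ be the retained set, and let $S\supseteq\operatorname{supp}\theta^*$ have size $s$. The error is at most $\|e_T\|_1+\|e_{S\setminus T}\|_1+\|\theta'_{S\setminus T}\|_1$. The last term is at most $\|\theta'_{T\setminus S}\|_1=\|e_{T\setminus S}\|_1$. ∎

**Fact 3 (rounding).** For a design $\pi$ and $m\ge1$, one can find in polynomial time at most $9m+4(d+1)$ pulls from the support of $\pi$ whose Gram matrix is $\succeq mQ(\pi)$.

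*Proof.* By [19], any finite sum $\Sigma=\sum_ix_ix_i^\top$ in dimension $d+1$ admits efficiently computable weights $c_i\ge0$, at most $4(d+1)$ of them nonzero, with $\Sigma\preceq\sum_ic_ix_ix_i^\top\preceq9\Sigma$. Apply this to the vectors $\sqrt{\pi(a)}\,(a,1)$. The last diagonal entry gives $\sum_ac_a\pi(a)\le9$. Pull each arm $a$ exactly $\lceil mc_a\pi(a)\rceil$ times. ∎

## C Proofs for Re-PopArt and Lasso

### C.1 Proof of Lemma 2

By the choice of $q$, with probability at least $1-\delta$ we have $|\bar Y_t-\langle X_t,\theta^*\rangle|\le\sigma$ for all $t\le m_1$. Let $f_t=\langle X_t,\theta_t-\theta^*\rangle$. On this event $|f_t-\rho_t|\le\sigma$, so
$$\gamma_tf_t\ge\gamma_t^2,\qquad(|f_t|-2\sigma)_+\le|\gamma_t|.$$
Write $\theta^*=c+B\sum_xp^*(x)x$ for a distribution $p^*$ on $\{\pm e_i\}$. Since $|\langle X_t,x\rangle|\le1$, Hoeffding's lemma gives
$$\mathrm{KL}(p^*\|p_{t+1})-\mathrm{KL}(p^*\|p_t)\le\frac{-\gamma_tf_t+\gamma_t^2/2}{B^2}\le-\frac{\gamma_t^2}{2B^2}.$$
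As $\mathrm{KL}(p^*\|p_1)\le\log(2d)$, telescoping yields $\sum_t\gamma_t^2\le2B^2\log(2d)$. Set $Z_t=(|f_t|-2\sigma)_+^2/(4B^2)$. On the same event, $\sum_tZ_t\le\frac12\log(2d)$.

We always have $Z_t\in[0,1]$, and its conditional mean given the past is $\bar Z_t=\mathcal E(\theta_t)/(4B^2)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t'\le t}(\bar Z_{t'}/2-Z_{t'})$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_t\bar Z_t\le2\sum_tZ_t+2\log(1/\delta).$$
On both events, $\sum_t\mathcal E(\theta_t)\le8B^2L$. Convexity of $\mathcal E$ gives $\mathcal E(\theta_0)\le8B^2L/m_1\le8B^2/W$. ∎

### C.2 Proof of Theorem 1 for $W=d$

Apply Fact 3 to $\mu$ with $m=1+18s^2\sigma^2H^2\epsilon^{-2}\log(2d/\delta)$. This uses $O(m+d)$ pulls. Each coordinate of the least squares error is $(\sigma H/\sqrt m)$-subgaussian. Hence all coordinates are at most $\epsilon/(3s)$ in magnitude with probability at least $1-\delta$. Fact 2 concludes the proof. ∎

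### C.3 Proof of Proposition 1

If $W=d$, take a basis. Otherwise, by Carathéodory's theorem, we may assume that $\mu$, and hence $\nu$, has at most $d^2$ atoms. We show that with positive probability, no nonzero $2s$-sparse $v$ is orthogonal to all of $m=\lceil CW\log^3d\rceil$ independent draws from $\nu$. Write $f(a)=\langle a,v\rangle$.

We use the following approximation. If $\|x\|_1\le\rho$, then some average $x'$ of $k$ vectors $\pm\rho e_i$ satisfies
$$\max_{a\in\operatorname{supp}\nu}|\langle a,x-x'\rangle|\lesssim\rho\sqrt{\log(d)/k}.\tag{2}$$
To see this, sample these vectors independently with mean $x$, and apply Hoeffding's inequality and a union bound.

**Case $W=D$.** Scale $v$ so that $\mathbb E_\nu|f|=1$. By Lemma 1, $v=\mathbb E_\nu[zf]$ is a convex combination of vectors $\pm z(a)$, each of norm at most $H\sqrt d$. In particular $|f|\le\|v\|_1\le2D$. Summing over powers of two $t\in[1/2,2D]$ gives
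$$1\le\tfrac12+\sum_t2t\,\nu(|f|\ge t).$$
So some such $t$ has $\nu(|f|\ge t)\gtrsim1/(t\log d)$.

By sampling from the convex combination, some average $y$ of $k$ vectors $\pm z(a)$ satisfies $\|y-v\|_2\le H\sqrt{d/k}$. Then $v_0=\mathrm{top}_{2s}(y)$ satisfies $\|v-v_0\|_2\le2H\sqrt{d/k}$. The difference is $4s$-sparse, so $\|v-v_0\|_1\le4D/\sqrt k$.

Approximate $v-v_0$ by $v_1$ as in (2), with $\rho=4D/\sqrt k$. On $\operatorname{supp}\nu$ we get
$$|f(a)-\langle a,v_0+v_1\rangle|\lesssim D\sqrt{\log d}/k .$$
A choice $k\asymp D\sqrt{\log d}/t$ makes this error less than $t/2$. Let
$$F=\{a\in\operatorname{supp}\nu:|\langle a,v_0+v_1\rangle|\ge t/2\}.$$
Then $\nu(F)\gtrsim1/(t\log d)$, and $f$ vanishes nowhere on $F$.

For each $t$, at most $(4d^3)^k$ sets $F$ arise as $v$ varies. The sample misses a given one with probability at most $\exp(-cm/(t\log d))$, for an absolute $c>0$. For large $C$, a union bound over $t$ and $F$ shows that the sample meets every $F$ with positive probability.

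**Case $W=s^2H^2$.** Scale $v$ so that $\mathbb E_\nu f^2=1$. Lemma 1 and Cauchy–Schwarz give $|v_i|\le\sqrt2H$, so $\|v\|_1\le3sH$. As before, some power of two $t\in[1/2,3sH]$ has $\nu(|f|\ge t)\gtrsim1/(t^2\log d)$. Take $v_0=0$ and apply (2) with $\rho=3sH$ and $k\asymp W\log(d)/t^2$. There are at most $(2d)^k$ sets $F$ for each $t$, and the same union bound applies. ∎

### C.4 Proof of Proposition 2

Let $h_1=\mathbf 1,h_2,\dots,h_s$ be the rows of a Sylvester–Hadamard matrix. Let $\psi_1,\dots,\psi_p\in\{\pm1\}^{p-1}$ be the rows of another one with its all-ones column deleted. With $\kappa=2/(sH)$, the arms are $(h_l,0)$ for $l\ge2$ and $(\kappa\mathbf 1,\psi_j)$ for $j\in[p]$.

Spread mass $1/2$ uniformly on each family. Since $\sum_j\psi_j=0$, the covariance is block diagonal. It has eigenvalue $\kappa^2s/2$ on $(\mathbf 1,0)$ and eigenvalues at least $1/2$ on the orthogonal complement. Thus $H_*^2\le2+2/(\kappa s)^2\le H^2$.

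Let $\theta^*=(\mathbf 1/s,0)$. The first family returns $0$ and the second returns $\kappa$. Let $S$ index the pulled arms of the second family, and put
$$y=\frac\kappa{p-|S|}\sum_{j\in S}\psi_j .$$
Since $\langle\psi_i,\psi_j\rangle=p\mathbb 1\{i=j\}-1$, the vector $(0,y)$ fits all observations, and $\|y\|_2^2=\kappa^2|S|/(p-|S|)$. Hence $\|y\|_1\le\kappa\sqrt{2m}\le1/2$. Comparing objective values with $(0,y)$, every basis pursuit or Lasso solution has $\ell_1$ norm at most $1/2$, whereas $\|\theta^*\|_1=1$. ∎

## D Proofs for Sparse Linear Bandits

**Lemma 3.** Suppose we are given a set of arms that contains an optimal arm and in which all gaps are at most $\Gamma$. Then there is an algorithm with
$$\mathrm{Reg}(n)\lesssim1+\Gamma\min\{n,d\}+\sigma\sqrt{sdn\log(dn)} .$$

*Proof.* In phase $\ell=0,1,\dots$, let $m_\ell=2^\ell d$. The Kiefer–Wolfowitz theorem [4, Theorem 21.1], applied in the span of the surviving arms, gives a design $\pi$ on them with $\langle a,v\rangle^2\le d\,v^\top Q(\pi)v$ for all surviving $a$ and all $v$. Round it by Fact 3 and pad to $17m_\ell$ pulls of surviving arms. Let $\mathbf X$ be the resulting design matrix and $\eta$ the noise vector.

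Let $\hat\theta$ minimize the squared error over $s$-sparse vectors, and let $v=\hat\theta-\theta^*$. Then $\|\mathbf Xv\|_2^2\le2\langle\eta,\mathbf Xv\rangle$. The vector $\mathbf Xv$ lies in one of at most $d^{2s}$ fixed subspaces of dimension at most $2s$. The unit sphere of each has a $1/2$-net of size at most $5^{2s}$. A union bound gives $\|\mathbf Xv\|_2\lesssim\sigma\sqrt{s\log(dn)}$ with probability at least $1-n^{-2}$.

All surviving rewards are therefore estimated to within $\omega_\ell=C\sigma\sqrt{sd\log(dn)/m_\ell}$. Discard the arms whose estimate is more than $2\omega_\ell$ below the largest. An optimal arm survives, and the remaining gaps are at most $4\omega_\ell$.

Phase $0$ costs at most $17\Gamma\min\{n,d\}$. Phase $\ell\ge1$ costs at most $68m_\ell\omega_{\ell-1}$, and it starts only if $m_{\ell-1}\le n$. These costs sum geometrically, and failures contribute at most $2$. ∎

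*Proof of Theorem 2.* The regret never exceeds $2n$. We give one algorithm for each of the other two bounds, and the learner runs the one with the smaller bound.

For $n_0\le n$, let $\epsilon=\max\{1/n_0,(s^2\sigma^2H^2/n_0)^{1/3}\}$. By Theorem 1, Re-PopArt with accuracy $\epsilon$ and $\delta=1/(2n)$ makes $m$ pulls, where
$$m+n_0\epsilon=\tilde O\big(W+(s\sigma Hn_0)^{2/3}\big).\tag{3}$$
Taking $n_0=n$ and then playing greedily gives regret $\tilde O(W+(s\sigma Hn)^{2/3})$.

It remains to obtain $\tilde O(W+\sigma\sqrt{sdn})$. If $d\le sH^2$, then $W=d$, and Lemma 3 with $\Gamma=2$ suffices.

Otherwise $W\ge sH^2$. Run Re-PopArt with $n_0=\min\{n,d\}$, keep the arms whose estimated reward is within $2\epsilon$ of the largest, and apply Lemma 3 with $\Gamma=4\epsilon$. By (3), the regret is $\tilde O(W+(s\sigma Hn_0)^{2/3}+\sigma\sqrt{sdn})$. Finally, $n_0^2\le dn$ gives
$$(s\sigma Hn_0)^{2/3}\le(sH^2)^{1/3}\big(\sigma\sqrt{sdn}\big)^{2/3}\le W+\sigma\sqrt{sdn}.\qquad∎$$

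## E Proofs of the Lower Bounds

### E.1 Construction

Let $b$ and $G$ be powers of two with $p=bG\le d-1$. Let $r\in[b]$ and $M=rG$. Let $h_1,\dots,h_b$ and $\phi_1,\dots,\phi_G$ be the rows of Hadamard matrices of orders $b$ and $G$. For $g\in[G]$ and $l\in[b]$, define the following vectors on the first $p$ coordinates, padded with zeros:
$$v_{gl}=e_g\otimes h_l,\qquad u_{gl}=\phi_g\otimes h_l .$$
Each of the two families is orthogonal, and $v_{gl}$ is $b$-sparse. Moreover,
$$\|v_{gl}\|_2^2=b,\qquad\|u_{gl}\|_2^2=p,\qquad|\langle u_{gl},v_{g'l'}\rangle|=b\,\mathbb 1\{l=l'\}.\tag{4}$$
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{v_{gl}:l\le r\}=\operatorname{span}\{u_{gl}:l\le r\}$. Its diagonal entries are at most $r/b$.

The set $\mathcal Z$ of *filler arms* consists of three groups:

- the vectors $u_{gl}$ with $l>r$;
- the vector $e_d$;
- vectors supported on coordinates $p+1,\dots,d-1$, given by the rows of the smallest Sylvester–Hadamard matrix of order at least $d-1-p$, truncated to that many columns.

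There are at most $2d$ filler arms, and they lie in the kernel of $\Pi$.

**Lemma 4.** If $\mathcal A\supseteq\mathcal Z$ supports a design with covariance $\succeq\lambda\Pi$, then $H_*^2(\mathcal A)\le4+4r/(b\lambda)$.

*Proof.* Give mass $1/4$ to that design and to the uniform distribution on each nonempty filler group. Place any remaining mass arbitrarily. The covariance is $\succeq\frac14(I-\Pi)+\frac\lambda4\Pi$, so its inverse is $\preceq4I+\frac4\lambda\Pi$. ∎

The *probe arms* are
$$\mathcal P=\{e_d\pm\kappa u_{gl}:g\in[G],\ l\le r\},\qquad\kappa=\frac{3r}{bH}\le1 .$$
Their uniform distribution has covariance $\succeq(\kappa^2b/r)\Pi$. By Lemma 4,
$$\mathcal A\supseteq\mathcal Z\cup\mathcal P\quad\Longrightarrow\quad H_*^2(\mathcal A)\le4+4H^2/9\le H^2.\tag{5}$$

### E.2 Proof of Theorem 5(a)

Let $b$ be the largest power of two not exceeding $s$. Let $G\ge4$ be the largest power of two not exceeding $\min\{(d-1)/b,\ b^2H^2/8\}$. Set
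$$r=\big\lfloor\min\{b,\ bH/\sqrt{8G}\}\big\rfloor\ge1,\qquad\mathcal A=\mathcal Z\cup\{v_{gl}:l\le r\}.$$
Lemma 4 with $\lambda=b/M$ gives $H_*^2\le4+4r^2G/b^2\le4+H^2/2\le H^2$.

We claim that $M\gtrsim W$. If $G>b^2H^2/16$, then $M\ge G\gtrsim s^2H^2$. Otherwise $G>(d-1)/(2b)$, and
$$M\ge\tfrac12\min\{bG,\ bH\sqrt{G/8}\}\gtrsim\min\{d,D\}.$$

Index the selected directions by $j\in[M]$, and let $\theta_j=v_j/b$. Under $\theta_j$, arm $v_j$ has mean $1$ and all other arms have mean $0$. Couple the runs under $\theta_j$ and under $0$ by using the same noise and internal randomness. They agree until $v_j$ is first pulled. Under $0$, the first $m$ rounds contain at most $m$ distinct arms, so some $j$ satisfies
$$\mathbb P(v_j\text{ is pulled in the first }m\text{ rounds})\le m/M.\tag{6}$$
With $m=\min\{n,M/2\}$, the regret under this $\theta_j$ is at least $m/2$. ∎

### E.3 Proof of Theorem 4

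Take the action set of E.2, suppose that $m\le M/4$, and choose $j$ by (6). Under $0$, with probability at least $1/2$ the learner never pulls $v_j$ and outputs $\hat\theta$ with $\|\hat\theta\|_1\le\epsilon$. By the coupling, the same holds under $\theta_j$, where this output has error at least $1-\epsilon>\epsilon$. This is a contradiction, so $m\gtrsim W$.

For the other term, let $\sigma>0$. Keep the same $b$, let $G\ge4$ be the largest power of two not exceeding $(d-1)/b$, and take $r=1$ and $\mathcal A=\mathcal Z\cup\mathcal P$. This action set is admissible by (5).

The $G$ parameters $2\epsilon v_{g1}/b$ are $4\epsilon$ apart in $\ell_1$, so the learner identifies the true one with probability at least $3/4$. By (4), every mean reward has magnitude at most $2\epsilon\kappa$. Hence the law of the history under each parameter has KL divergence at most $2m\epsilon^2\kappa^2/\sigma^2$ from its law under $0$. Fano's inequality gives
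$$\frac{2m\epsilon^2\kappa^2}{\sigma^2}\ge\frac34\log G-\log2\ge\frac14\log G\gtrsim\log\frac ds .$$
Since $\kappa\le6/(sH)$, the claim follows. ∎

### E.4 Proof of Theorem 5(b)

We may assume $\sigma>0$. Let $s'\ge s/2$ be the largest power of two not exceeding $s-1$. Decreasing $k$ by at most a factor of two, assume that it is a power of two with $k\le s'$. Let $b=s'/k$, and let $G\ge8k$ be the largest power of two not exceeding $(d-1)/b$. We choose $r\in[b]$ at the end.

**Arms and parameters.** Split $[G]$ into $k$ equal groups. Let $I_i$ be the set of pairs $(g,l)$ with $g$ in group $i$ and $l\le r$, so that $|I_i|=M/k\ge8$. For $\mathbf j\in I_1\times\dots\times I_k$ and $\Delta\in(0,1/4]$, define
$$a_{\mathbf j}=\sum_{i=1}^kv_{j_i},\qquad\theta_{\mathbf j}=\frac\Delta{kb}a_{\mathbf j}-\frac12e_d,\qquad\theta_{\mathbf j}^{-i}=\theta_{\mathbf j}-\frac\Delta{kb}v_{j_i}.$$
Let $\mathcal A$ consist of $\mathcal Z$, $\mathcal P$ and the *product arms* $a_{\mathbf j}$. It does not depend on $\Delta$, has at most $d^k+4d$ arms, and satisfies $H_*\le H$ by (5).

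All the parameters $\theta_{\mathbf j}$ and $\theta_{\mathbf j}^{-i}$ are $s$-sparse and have $\ell_1$ norm at most $3/4$. Under each of them, the $s$-sparse arm $a_{\mathbf j}$ is optimal and every probe has gap at least $1/4$.

Fix an algorithm, and let $R$ be its worst-case regret on $\mathcal A$ under Assumptions 1 and 2. Under each of these parameters, the expected number of probe pulls is at most $4R$. Let $N_j$ count the rounds in which a product arm with summand $v_j$ is played. Filler and probe arms have nonpositive mean, so
$$R\ge\frac\Delta k\sum_{i=1}^k\big(n-\mathbb E_{\theta_{\mathbf j}}N_{j_i}\big).\tag{7}$$

**Change of measure.** Fix $i$ and all entries of $\mathbf j$ except the $i$-th. Let $\mathbb P_0$ be the law of the history under $\theta_{\mathbf j}^{-i}$, which does not depend on $j_i$. Let $\mathbb P_j$ be the law under $\theta_{\mathbf j}$ with $j_i=j$.

Compare the mean rewards under $\mathbb P_0$ and $\mathbb P_j$. The mean of a product arm changes by $\Delta/k$ for exactly one $j\in I_i$. By (4), the mean of a probe changes by $\kappa\Delta/k$ in magnitude for a $1/r$ fraction of the $j\in I_i$. No other mean changes. The chain rule for KL divergence gives
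$$\frac1{|I_i|}\sum_{j\in I_i}\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\Delta^2}{2\sigma^2k^2}\Big(\frac{nk}M+\frac{4R\kappa^2}r\Big).$$
The right side is at most $1/8$ for the choice
$$\Delta^2=\min\Big\{\frac1{16},\ \frac{\sigma^2kM}{8n},\ \frac{\sigma^2k^2r}{32R\kappa^2}\Big\}.$$
Since $\sum_{j\in I_i}N_j\le n$, Pinsker's and Jensen's inequalities give
$$\frac1{|I_i|}\sum_{j\in I_i}\mathbb E_jN_j\le\frac n8+\frac n4 .$$

Averaging (7) over $\mathbf j$ now yields $R\ge n\Delta/2$. We have $M\gtrsim rkd/s$ and $k^2r/\kappa^2\gtrsim s^2H^2/r$. Considering the three possible values of $\Delta$, we obtain
$$R\gtrsim\min\{n,\ \beta r^{1/2},\ \alpha r^{-1/3}\},\qquad\alpha=(s\sigma Hn)^{2/3},\quad\beta=\sigma k\sqrt{dn/s}.$$

**Choice of $r$.** Let $r_*=(\alpha/\beta)^{6/5}$, the value at which the last two terms are equal.

- If $r_*<1$, take $r=1$. The smaller of the two terms is $\alpha$.
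- If $r_*>b$, take $r=b$. The smaller term is $\beta\sqrt b\gtrsim\sigma\sqrt{kdn}$.
- Otherwise take $r=\lfloor r_*\rfloor$. Both terms are $\gtrsim\alpha^{3/5}\beta^{2/5}=(k\sigma^2D)^{2/5}n^{3/5}$.

In each case the claimed bound follows. ∎
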